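\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\NS}{\widetilde{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\paragraph}[1]{\par\medskip\noindent{\bf #1}}

\title{\Large\bf On the Convergence of Online Learning under\\
Approximate Fault Tolerance via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate fault tolerance lets a stream processor skip most backups, at the
price of a bounded error at each failure. Cheng, Huang, and Lee showed that
stochastic gradient descent (SGD) still converges in their system AF-Stream,
provided that failures are few compared with items. We give a half-page proof
of their theorem that needs no lemmas. Its idea is to add a multiple of the
current backup threshold to the usual squared-distance potential. A recovery
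never increases this sum, so the failure-free calculation applies to the whole
stream at once. The proof also removes the restriction on the number of
failures.
\end{abstract}

\section{Introduction}

Online learning on a data stream keeps its model in memory, where a failure can
destroy it. AF-Stream \cite{Huang2016,Cheng2018} saves the model only when it
has drifted from the last saved copy by more than a threshold, and halves that
threshold after each recovery. The main theorem of Cheng, Huang, and Lee
\cite[Theorem~1]{Cheng2018} says that the average risk of SGD over $T$ items
remains asymptotically optimal after $k\ll T$ failures.

Their proof treats failures one at a time. It establishes two lemmas about
failure-free stretches, cuts the stream into $k+1$ pieces, extends the pieces by
hypothetical SGD trajectories, and estimates three sums over the failures. Each
cut restarts the analysis. The resulting bound therefore has a term of order
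$k\sqrt T$, and gives convergence when $k=o(\sqrt T)$.

We observe that no cut is needed, because {\em halving the threshold pays for
the rollback}. Let $W$ be the current model, $S^*$ the optimum, $\theta$ the
current threshold, and $R$ a bound on the diameter of the parameter domain. In
\[
\Phi=\tfrac12\|W-S^*\|^2+2R\theta,
\]
a recovery adds at most $R\theta$ to the first term and removes exactly
$R\theta$ from the second. We make three contributions.

First, we prove the theorem by one telescoping sum. Apart from the calculation
that is already needed when $k=0$, the proof consists of the observation above
and the Lipschitz property of the risks.

Second, the same proof allows any number of failures, even one after every
item. For the models actually held in memory, it bounds the total excess risk
by $\mathcal O(\sqrt T)$ with explicit constants that do not involve $k$.

Finally, we clarify the form of the limit. The theorem in \cite{Cheng2018} is
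written as an equality but proved as an upper bound, which is the usual meaning
of convergence in online learning. We show that the literal equality can fail
even without failures, and that it holds almost surely for independent,
identically distributed (i.i.d.) items.

\section{SGD in AF-Stream}
\label{sec:model}

We first recall the assumptions of \cite{Cheng2018}, and then the backup and
recovery rules. Like the original theorem, our analysis concerns a single SGD
sequence.

\subsection{Assumptions}
\label{subsec:assumptions}

Item $X_t$ has a risk function $f_t$, and the learning rate is
$\eta_t=1/\sqrt t$. All states, as well as $S^*$, lie in a convex set
$K\subset\mathbb R^d$. The assumptions of \cite[Appendix~B]{Cheng2018} are that
(i) each $f_t$ is convex; (ii) its (sub)gradients satisfy
$\|\nabla f_t\|\le H$ on $K$; and (iii) $\frac12\|S-S'\|^2\le F^2$ for all
$S,S'\in K$. With $R=\sqrt2F$, they imply
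\begin{equation}
\label{eq:lip}
|f_t(S)-f_t(S')|\le H\|S-S'\|\le HR \qquad (S,S'\in K).
\end{equation}

\subsection{Backup and Recovery}

The user chooses two parameters $\Theta$ and $L$. A worker has a state $W$ in
memory, a backup $B$, and a threshold $\theta$. Initially $B=W$ and
$\theta=\Theta/2$. A {\em run} is a sequence of events of three kinds, in which
the items $X_1,X_2,\dots$ all occur in order \cite[\S3.4--3.5]{Cheng2018}.
\begin{itemize}
\item {\em Item $X_t$:} $W\leftarrow W-\eta_tg_t$. Here $g_t=\nabla f_t(W)$,
unless the item is lost in a failure, in which case $g_t=0$.
\item {\em Backup:} $B\leftarrow W$. This happens at once if an item makes
$\|W-B\|>\theta$.
\item {\em Recovery} from a failure: $W\leftarrow B$ and
$\theta\leftarrow\theta/2$.
\end{itemize}
Thus $\|W-B\|\le\theta$ just before every item and every recovery. The $i$-th
failure loses at most $L/2^i$ unprocessed items, so at most $L$ items are lost
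in total. If a recovery replays items that were already processed, we delete
their earlier occurrences. These lie after the last backup and affect no later
state, so what remains is again a run.

\paragraph{The SGD sequence.} Let $W_t$ and $B_t$ be the values of $W$ and $B$
just before $X_t$. If the first backup or recovery after $X_t$ is a recovery, we
say that this recovery {\em discards} $X_t$. The theorem concerns the sequence
\[
\NS_t=\begin{cases}B_t&\text{if $X_t$ is discarded,}\\
W_t&\text{otherwise.}\end{cases}
\]
During a stretch of discarded items $B$ is constant, and the worker then resumes
from $B$. Hence
\begin{equation}
\label{eq:rec}
\NS_{t+1}=\NS_t\ \text{ if $X_t$ is discarded},\qquad
\NS_{t+1}=\NS_t-\eta_tg_t\ \text{ otherwise}.
\end{equation}
This is the sequence of \cite[Appendix~B]{Cheng2018}, which stays at the
restored checkpoint until processing resumes.

\section{Convergence of Online Learning}
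\label{sec:theory}

Write the average excess risk as
\[
\Delta_T(S^*)=\frac1T\sum_{t=1}^Tf_t(\NS_t)-\frac1T\sum_{t=1}^Tf_t(S^*).
\]
Theorem~\ref{thm:main} is the convergence guarantee of \cite{Cheng2018} with the
condition $k\ll T$ removed.

\begin{theorem}
\label{thm:main}
Under the assumptions of \S\ref{subsec:assumptions}, every run, with finitely or
infinitely many failures at arbitrary times, satisfies
\begin{equation}
\label{eq:limit}
\limsup_{T\to\infty}\ \sup_{S^*\in K}\Delta_T(S^*)\le0.
\end{equation}
Moreover, for all $T\ge1$ and $S^*\in K$, the states held in memory satisfy
\begin{equation}
\label{eq:rate}
\sum_{t=1}^T\bigl[f_t(W_t)-f_t(S^*)\bigr]\le(H^2+F^2+R\Theta)\sqrt T+HRL.
\end{equation}
\end{theorem}
\noindent{\bf Proof.} The argument is in Appendix~\ref{app:main}.

\paragraph{Remarks.} The supremum in \eqref{eq:limit} allows the optimum to be
either a fixed point or the best point in hindsight for each $T$. If $\NS_t$ is
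instead taken to be the state {\em after} $X_t$, then by \eqref{eq:lip} and
\eqref{eq:rec} the value of $\Delta_T$ changes by at most $2H^2/\sqrt T$, so the
conclusion is the same.

The statement in \cite{Cheng2018} reads $\lim_T\Delta_T(S^*)=0$, while its proof
bounds $\Delta_T$ only from above. The three assumptions cannot give the
matching lower bound, since SGD may do strictly better than every fixed point
(see the example in Appendix~\ref{app:iid}). Equality depends on the sense in
which $S^*$ is optimal. It is immediate from \eqref{eq:limit} if $S^*$ minimizes
every $f_t$. It also holds in the usual stochastic setting, by the following
supplement, which the proof of Theorem~\ref{thm:main} does not use.

\begin{theorem}
\label{thm:iid}
Suppose in addition that the $f_t$ are i.i.d.\ with finite expected risk
$\E f_1(S)$, and that $S^*$ minimizes this risk over $K$. Then, with probability
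one, every run satisfies $\lim_{T\to\infty}\Delta_T(S^*)=0$.
\end{theorem}
\noindent{\bf Proof.} The argument is in Appendix~\ref{app:iid}.

\section{Related Work}

\noindent{\bf Convergence without failures.} The case $k=0$ is due to Zinkevich
\cite{Zinkevich2003}, and part~(ii) of our proof is his calculation, written as
a telescoping sum. Bansal and Gupta \cite{Bansal2017} survey such potential
arguments. They handle a projection step by noting that it cannot increase the
potential. We choose the potential so that a recovery can be handled in the same
way.

\paragraph{Inexact gradient methods.} Adding the sum of all future errors to a
potential is a classical device in the study of almost supermartingales
\cite{Robbins1971} and quasi-Fej\'er sequences \cite{Combettes2001}. Our term
$2R\theta$ is an instance of it: under the halving rule, a bound on that sum is
already a variable of the system. Analyses of inexact proximal gradient methods
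\cite{Atchade2017} and inexact online mirror descent \cite{Schlisselberg2025}
instead carry an error term through each step and estimate the total at the end.
That method can also be adapted to give \eqref{eq:rate}. With our potential, the
one-step inequality has no error term to carry.

\paragraph{Learning from checkpoints.} The closest work is \cite{Cheng2018}
itself, which has the only earlier proof of the theorem that we know. The model,
the halving rule, and its use to bound the accumulated error all come from
AF-Stream. Qiao et al.\ \cite{Qiao2019} view a recovery as a perturbation of the
iterate, as we do; their main bound assumes linear convergence and finitely many
perturbations. LayerCheck \cite{Sun2026} gives a regret analysis of Adam with
stale checkpoints for a fixed number of recoveries. Theorem~\ref{thm:main}
requires neither linear convergence nor a bound on the number of recoveries.

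\section{Conclusions}

Once the backup threshold is counted as part of the potential, recoveries drop
out of the analysis of SGD under AF-Stream. The convergence theorem then follows
from the failure-free calculation, and it holds for any number of failures.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $S^*\in K$, let $\Phi=\frac12\|W-S^*\|^2+2R\theta$, and let $\Phi_t$ be its
value just before $X_t$. Since $\theta\le\Theta/2$, we have $0\le\Phi_t\le C$,
where $C=F^2+R\Theta$.

\medskip
(i) {\em Only items can increase $\Phi$.} A backup does not change $\Phi$. A
recovery lowers the second term by $R\theta$ and changes the first by
\[
\tfrac12\|B-S^*\|^2-\tfrac12\|W-S^*\|^2\le\langle B-S^*,B-W\rangle\le R\theta .
\]
Hence, whatever happens between $X_t$ and $X_{t+1}$, expanding
$\frac12\|W_t-\eta_tg_t-S^*\|^2$ gives
\[
\Phi_{t+1}\le\Phi_t-\eta_t\langle g_t,W_t-S^*\rangle+\tfrac12\eta_t^2H^2 .
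\]

(ii) {\em The sum telescopes.} Multiply by $\sqrt t$, and use $\Phi_t\le C$ and
$\frac1{2\sqrt t}\le\sqrt t-\sqrt{t-1}$:
\begin{align*}
\langle g_t,W_t-S^*\rangle
&\le\sqrt t\,\Phi_t-\sqrt t\,\Phi_{t+1}+\frac{H^2}{2\sqrt t}\\
&\le\sqrt{t-1}\,\Phi_t-\sqrt t\,\Phi_{t+1}+(C+H^2)\bigl(\sqrt t-\sqrt{t-1}\bigr).
\end{align*}
Over $t=1,\dots,T$, the right side sums to at most $(C+H^2)\sqrt T$. If $X_t$ is
not lost, the left side is at least $f_t(W_t)-f_t(S^*)$ by convexity. For each
of the at most $L$ lost items, the left side is $0$ and
$f_t(W_t)-f_t(S^*)\le HR$. This proves \eqref{eq:rate}.

\medskip
(iii) {\em The two sequences merge.} The distance $\|\NS_t-W_t\|$ is at most
$\Theta/2^i$ if the $i$-th recovery discards $X_t$, and is $0$ if none does.
Each recovery discards finitely many items, so this distance tends to $0$. By
\eqref{eq:lip}, the difference $f_t(\NS_t)-f_t(W_t)$ tends to $0$, and so does
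its average over $t\le T$, which does not depend on $S^*$. Dividing
\eqref{eq:rate} by $T$ and adding this average proves \eqref{eq:limit}.
\hfill$\square$

\paragraph{Remarks.} The per-item divergence bound $\alpha$ of \cite{Cheng2018}
is not needed. That paper also has a budget $\Gamma$ for unacknowledged items,
whose effect it includes in $\Theta$. To count such items as lost instead,
replace $L$ by $L+\Gamma$.

\paragraph{Convergence rate.} Suppose that each recovery discards at most $N$
items; such an $N$ exists in every run with finitely many failures. Then
$\sum_t\|\NS_t-W_t\|\le N\Theta$, so
\[
\sum_{t=1}^T\bigl[f_t(\NS_t)-f_t(S^*)\bigr]
\le(H^2+F^2+R\Theta)\sqrt T+HRL+HN\Theta .
\]
The dependence on $N$ is unavoidable. Take $K=[0,1]$, $f_t(S)=S^2/2$, $S^*=0$,
$W_1=1$, and $\Theta=4$. No backup is triggered, so a single failure after $X_N$
gives $\NS_1=\dots=\NS_N=1$, and the sum at $T=N$ is $N/2$. In particular, the
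constant in the additive term $\mathcal O(H(\Theta^2+\alpha L^2))$ of
\cite[Appendix~B]{Cheng2018} must be allowed to depend on the run.

\paragraph{Extensions for other error budgets.} Suppose that the $i$-th recovery
raises $\frac12\|W-S^*\|^2$ by at most $a_i\ge0$. Replacing $2R\theta$ by the
sum of the $a_i$ over the recoveries still to come proves \eqref{eq:rate} with
$\sum_ia_i$ in place of $R\Theta$. For $k$ failures, the choice $a_i=F^2$
reproduces the coefficient $H^2+(k+1)F^2$ of $\sqrt T$ in \cite{Cheng2018}. The
choice $a_i=R\epsilon_i$ proves \eqref{eq:limit} for any backup rule that keeps
$\|W-B\|\le\epsilon_i$ between recoveries $i-1$ and $i$, where
$\sum_i\epsilon_i<\infty$. This covers the halving rule with divergence measured
in any norm on $\mathbb R^d$, or by $\frac12\|W-B\|^2$.

\section{Proof of Theorem~\ref{thm:iid}}
\label{app:iid}

By Theorem~\ref{thm:main}, we only need $\liminf_T\Delta_T(S^*)\ge0$. Put
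$h_t(S)=f_t(S)-f_t(S^*)$, so that $|h_t|\le HR$ and $\E h_t(S)\ge0$. Cut the
stream into blocks of $m$ items, and let
\[
Y_{m,j}=\inf_{S\in K}\frac1m\sum_{t=jm+1}^{jm+m}h_t(S)\in[-HR,0]
\qquad(j=0,1,\dots).
\]
The strong law of large numbers, applied at the points of a finite
$\epsilon$-net of $K$, gives $\liminf_mY_{m,0}\ge-H\epsilon$ almost surely.
Hence $Y_{m,0}\to0$ almost surely, and $\E Y_{m,0}\to0$ by bounded convergence.

Fix $m$. By \eqref{eq:rec}, in any run $\NS_t$ moves by at most $mH\eta_{jm+1}$
within block $j$. The average of $h_t(\NS_t)$ over this block is therefore at
least $Y_{m,j}-mH^2\eta_{jm+1}$. The $Y_{m,j}$ are i.i.d.\ in $j$ and do not
depend on the run, and an incomplete last block changes $T\Delta_T$ by at most
$mHR$. By the strong law, almost surely every run satisfies
$\liminf_T\Delta_T(S^*)\ge\E Y_{m,0}$. Now let $m\to\infty$. \hfill$\square$

\paragraph{Example.} The assumptions of \S\ref{subsec:assumptions} alone do not
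give equality, even for $k=0$. Let $K=[-1,1]$ and $f_t(S)=\frac12(S-z_t)^2$,
where $z_t=(-1)^j$ on the block $j^3\le t<(j+1)^3$. The average of the $z_t$
tends to $0$, so the average risk of a fixed $S$ tends uniformly to $(1+S^2)/2$.
The optimum is $S^*=0$, with risk $1/2$. The iterates
$W_{t+1}=(1-\eta_t)W_t+\eta_tz_t$ stay in $K$. On block $j$, the error
$|W_t-z_t|$ starts at no more than $2$, and each step multiplies it by at most
$1-(j+1)^{-3/2}$. The total risk of SGD on this block is thus at most
$2(j+1)^{3/2}$, and its total up to time $T$ is $\mathcal O(T^{5/6})$. Therefore
$\Delta_T(S^*)\to-1/2$.

\end{document}
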